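# Factoring Invertible Quasiseparable Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bruhat generator shows that a quasiseparable matrix of order $s$ is a sum of $s$ matrices of order one. We ask how many such matrices are needed to obtain it as a *product*. Over a field that is infinite or has at least $c_0n^3$ elements, with $c_0$ an absolute constant, we prove that $s+O(\min(s,\sqrt{s\log n}))$ factors suffice for every invertible $n\times n$ matrix of order at most $s$. Over any field, for $s$ large and $n\ge s^5$, we construct invertible matrices that require $s+\Omega(\min(s,\sqrt{s\log n}))$ factors. In this range and over these large fields, $(1+o(1))s$ factors therefore always suffice if and only if $\log n=o(s)$. The upper bound treats the pivots of the rank profile matrix as a planar point set, to be coloured with low discrepancy. It also yields a single generator that applies both the matrix and its inverse to a vector in place.

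## 1 Introduction

Bidiagonal matrices, tridiagonal matrices and their inverses all have off-diagonal blocks of rank at most one. Multiplying several of them makes these ranks grow, but only additively. This leads to the quasiseparable matrices of Eidelman and Gohberg [6].

**Definition 1.** For an $n\times n$ matrix $A$, set
$$r_L(A)=\max_k \operatorname{rank}A_{k+1..n,\,1..k},\qquad r_U(A)=\max_k \operatorname{rank}A_{1..k,\,k+1..n}.$$
The *order* of $A$ is $\max(r_L,r_U)$. We call $A$ *elementary* if its order is at most one.

Pernet [12] related these orders to the rank profile matrix and derived the Bruhat generator, developed further in [13, 14]. This generator has one term per pivot. Each term contributes to the off-diagonal blocks for an interval of values of $k$, and at most $s$ such intervals overlap when the order is $s$. Colouring the intervals with $s$ colours writes the matrix as a sum of $s$ elementary matrices.

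We study the multiplicative counterpart of this decomposition. A product of $m$ elementary matrices has order at most $m$, so order $s$ requires at least $s$ factors. Let $\lambda(n,s)$ be the least $m$ such that every invertible $n\times n$ matrix of order at most $s$ is a product of $m$ elementary matrices. Our main result is
$$\lambda(n,s)=s+\Theta\big(\min(s,\sqrt{s\log n})\big).\tag{1}$$
The upper bound holds for all $s\le n$ over a *large* field, meaning one that is infinite or has at least $c_0n^3$ elements for a suitable absolute constant $c_0$. The lower bound holds over every field, for $s$ large enough and $n\ge s^5$. The same bounds hold for lower triangular matrices with lower triangular factors.

We know of no earlier bounds on $\lambda(n,s)$. The closest results concern other classes of factors or of matrices.

- For time-invariant systems, Bart, Gohberg, Kaashoek and Van Dooren [1] describe minimal factorizations by pairs of complementary invariant subspaces. Zuidwijk [17] factors a complex rational matrix function of McMillan degree $s$, equal to the identity at infinity, into at most $2s-1$ functions of degree one.
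- Dewilde and van der Veen [4] factor lossless time-varying systems into sections of degree one.
- Fomin and Zelevinsky [7] factor generic elements of double Bruhat cells into bidiagonal matrices.
- Strang [16] factors banded matrices with banded inverses into $O(w^2)$ matrices of bandwidth one, where $w$ is the bandwidth. Panova [11] obtains the sharp count $2w-1$ for permutations. Factorization lengths for other structures are studied in [10].

In (1) the leading constant is one for every invertible matrix, with no genericity or orthogonality assumption, unless the dimension is exponential in the order.

Section 2 translates factorizations into walks on pairs of flags. Section 3 distributes the pivots of the rank profile matrix evenly along such a walk. Section 4 deduces the upper bound and the new generator, and Section 5 proves the lower bound.

Throughout, $K$ is the base field, $n\ge2$, logarithms are in base two, and implied constants are absolute. We write $e_i$ for the canonical basis vectors and
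$$D=\sqrt{s\log n},\qquad E=\min(s,D).$$

## 2 Preliminaries

### 2.1 Quasiseparable orders as distances

A *flag* $H$ is a chain of subspaces $H_0\subset\dots\subset H_n=K^n$ with $\dim H_k=k$. The function $\rho(U,U')=\dim(U+U')-\dim(U\cap U')$ is a metric on subspaces. Hence
$$d(F,G)=\max_k\tfrac12\rho(F_k,G_k)=\max_k\big(k-\dim(F_k\cap G_k)\big)$$
is a metric on flags, invariant under invertible matrices.

Let $I_k$ and $I'_k$ be spanned by the first $k$ and the last $k$ canonical vectors, respectively. For invertible $A$, the definitions give
$$r_L(A)=d(I,AI),\qquad r_U(A)=d(I',AI').\tag{2}$$
Here $I$ and $I'$ are flags; identity matrices are written $\mathrm{Id}$.

### 2.2 The rank profile matrix of two flags

By the Bruhat decomposition, any two flags $F,G$ admit a common basis $(v_p)_{p\in P}$. That is, there are bijections $a,b:P\to\{1,\dots,n\}$ such that
$$F_k=\langle\mathcal A_k\rangle,\quad G_k=\langle\mathcal B_k\rangle,\qquad \mathcal A_k=\{p:a_p\le k\},\quad \mathcal B_k=\{p:b_p\le k\},$$
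where $\langle S\rangle$ is the span of the $v_p$ with $p\in S$.

For $F=I$ and $G=AI$, the rank of $A_{i+1..n,1..j}$ is the number of $p$ with $a_p>i$ and $b_p\le j$. The points $(a_p,b_p)$ are thus the pivots of the rank profile matrix of $A$, read from its bottom left corner. Those with $a_p>b_p$ are the pivots of the Bruhat generator of the lower part of $A$. Those with $a_p<b_p$ play the same role for $A^{-1}$, after transposition. We need both kinds, and call the elements of $P$ *pivots*.

**Lemma 1.** Two flags at distance $r$ are joined by $r$ steps of distance one.

*Proof.* For $r\ge1$, it suffices to find $H$ with $d(F,H)\le1$ and $d(H,G)\le r-1$.

If $\mathcal A_k=\mathcal B_k$, set $S_k=\mathcal A_k$. Otherwise let $p(k)$ be the pivot of $\mathcal A_k$ with largest $b$, and $q(k)$ the pivot outside $\mathcal A_k$ with smallest $b$. Then $p(k)\notin\mathcal B_k$ and $q(k)\in\mathcal B_k$. Set $S_k=(\mathcal A_k\setminus\{p(k)\})\cup\{q(k)\}$. The spaces $H_k=\langle S_k\rangle$ satisfy the distance bounds, and it remains to check that $S_k\subset S_{k+1}$.

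Since $\mathcal A_k\cap\mathcal B_k\subset S_k\subset\mathcal A_k\cup\mathcal B_k$, this holds if $\mathcal A=\mathcal B$ at index $k$ or $k+1$. Otherwise let $x$ be the pivot with $a_x=k+1$. We have $q(k)\in\{x,q(k+1)\}$, so $S_k\subset\mathcal A_{k+1}\cup\{q(k+1)\}$. Moreover, either $p(k+1)=p(k)$, or $p(k+1)=x$ and then $b_x>k+1$, so that $x\ne q(k)$. In both cases $p(k+1)\notin S_k$. ∎

### 2.3 Factorizations as walks

The *defect* of a pair of flags is $\delta(H,H')=\max_k\dim(H_k\cap H'_{n-k})$. A *walk* is a sequence of pairs in which each flag moves by distance at most one per step. One step changes the defect by at most two.

A pair has defect zero exactly when it equals $(BI,BI')$ for some invertible $B$, whose $k$-th column then spans $H_k\cap H'_{n-k+1}$. Consider a walk of length $m\ge1$ and defect zero from $(I,I')$ to $(AI,AI')$. It provides matrices $B_0=\mathrm{Id},B_1,\dots,B_m=A$, and
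$$A=(B_0^{-1}B_1)\cdots(B_{m-1}^{-1}B_m).\tag{3}$$
By (2), these factors are elementary. A step that fixes the second flag gives a lower triangular factor, and a step that fixes the first gives an upper triangular one.

Lemma 1 provides walks of length $s$, but does not control their defect. The next lemma removes a defect at a proportional cost.

**Lemma 2.** Let $K$ be large. Suppose that a walk of length $m=O(n)$ joins two pairs of defect zero and has defect at most $\delta\le n$ throughout. Then these pairs are joined by a walk of length $m+2\delta$ and defect zero. The $2\delta$ new steps fix the second flag, and each other step fixes any flag that the corresponding original step fixed.

*Proof.* Let $(H^j,H'^j)$, $0\le j\le m$, be the walk. Put $f_t=\mathrm{Id}+\sum_{i\le t}x_iy_i^T$, with vectors $x_i,y_i$ to be chosen, and list the pairs
$$(f_tH^0,H'^0)_{t=0,\dots,\delta},\qquad (f_\delta H^j,H'^j)_{j=1,\dots,m},\qquad (f_tH^m,H'^m)_{t=\delta-1,\dots,0}.$$
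If the $f_t$ are invertible, this is a walk, because $f_t$ and $f_{t-1}$ agree on a hyperplane.

Invertibility and zero defect amount to the nonvanishing of $O(n^2)$ determinants, each of degree at most $2n$ in the entries of the $x_i,y_i$. Since $K$ is large, it suffices to show that none is the zero polynomial. For $\det f_t$ and for the first and third groups of pairs, take all $x_i=0$.

For the second group, let $U=H^j_k$ and $U'=H'^j_{n-k}$. Choose $\varphi$ of rank $\dim(U\cap U')\le\delta$ that maps $U\cap U'$ onto a complement of $U+U'$ and vanishes on a complement of $U\cap U'$ in $U$. Then $(\mathrm{Id}+\varphi)U+U'=K^n$, and $\mathrm{Id}+\varphi$ is a value of $f_\delta$. ∎

## 3 Balancing the pivots

Fix flags $F,G$ at distance $r\le s$, with the notation of Section 2.2. A pivot is *live at $k$* if it lies in exactly one of $\mathcal A_k$ and $\mathcal B_k$. There are at most $r$ live pivots of each kind. Let $P_*$ be the set of pivots with $a_p\neq b_p$.

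We will move from $F$ to $G$ by switching the pivots from position $a_p$ to position $b_p$, one colour class at a time. At every stage, the switched pivots should be an evenly spread sample of all pivots.

### 3.1 A forest of pivots

We use a forest whose nodes are subsets of $P_*$. The roots partition $P_*$. A node $C$ has a height $h(C)$ with $|C|\le2^{h(C)}$. If $h(C)>0$, it is partitioned into at most two children of height $h(C)-1$. Its *weight* is $w(C)=(h(C)+1)^3$.

A node is *split at $k$* if it meets both $\mathcal A_k$ and its complement, or both $\mathcal B_k$ and its complement. It is *active at $k$* if it is split, or if it is a root containing a live pivot.

**Lemma 3.** There is such a forest in which $b_p-a_p$ has constant sign on each node and, for every $k$, the nodes active at $k$ have total weight $O(D)$.

*Proof.* Group the pivots of $P_*$ by the sign of $b_p-a_p$ and by the smallest dyadic interval containing $a_p$ and $b_p$. This is the recursive cutting behind the binary tree generator of [12]. We describe a group with $a_p<b_p$; the other sign is symmetric.

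Rank the group once by increasing $a$ and once by decreasing $b$. For $t\ge0$, the pivots whose smaller rank lies in $[2^t,2^{t+1})$ number at most $2^{t+1}$. Make them a root of height $t+1$. Below it, build a $k$-d tree [2]: a node is halved in the order of $a$ if its height is even, and in the order of $b$ if it is odd. Empty nodes are discarded.

Fix $k$. A group has no active node unless its dyadic interval contains both $k$ and $k+1$, which leaves $O(\log n)$ groups. Consider one of them, with $\gamma$ live pivots. If $k$ is in the left half of the interval, these are the first $\gamma$ pivots of the first ranking, and only $\mathcal A_k$ can split a node. If $k$ is in the right half, they are the first $\gamma$ of the second ranking, and only $\mathcal B_k$ can split a node. In both cases every active node contains a live pivot, so it belongs to a tree with $2^t\le\gamma$.

The parent of a split node is split. At every other level, a split node has at most one split child. Hence tree $t$ has at most $2^{(t-h)/2+1}$ active nodes of height $h$, and the group has $O(2^{-h/2}\sqrt\gamma)$ of them. Their total weight over all heights is $O(\sqrt\gamma)$. The numbers $\gamma$ of the $O(\log n)$ groups add up to at most $2s$, and the Cauchy–Schwarz inequality concludes. ∎

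### 3.2 Colouring the pivots

The next proof combines the iterated rounding of Beck and Fiala [3] with the block constraints used by Bohus for permutations [5].

**Lemma 4.** For every power of two $q$, there is a partition $P_*=Q_1\sqcup\dots\sqcup Q_q$ such that:

1. for all $j,k$, both $Q_j\cap(\mathcal A_k\setminus\mathcal B_k)$ and $Q_j\cap(\mathcal B_k\setminus\mathcal A_k)$ have at most $r/q+O(\log n)$ elements;
2. for every $j$ and every node $C$,
$$\Big|\,|C\cap(Q_1\cup\dots\cup Q_j)|-\tfrac jq|C|\,\Big|\le33\,w(C).$$

*Proof.* We first halve an arbitrary set $Q\subset P_*$ by signs $\chi_p=\pm1$. The two signs of $b_p-a_p$ are treated separately, so assume that this sign is constant on $Q$.

Start from $\chi=0$, and call $p$ *floating* while $|\chi_p|<1$. In a round with $N$ floating pivots, freeze the others and require the sum of $\chi$ to stay unchanged on the following sets:

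- each complete block, when the floating pivots are sorted by $a$ and cut into consecutive blocks of eight, and likewise for $b$;
- each node $C$ with more than $8(h(C)+1)^2$ floating pivots.

There are at most $N/4$ blocks. Nodes of equal height are disjoint, so there are at most $\sum_hN/(8(h+1)^2)<N/4$ such nodes. Move to a vertex of the polytope that these equations cut out of $[-1,1]^N$. Fewer than $N/2$ pivots remain floating, so the process ends after $O(\log n)$ rounds.

In one round, the sum over $Q\cap\mathcal A_k$ or $Q\cap\mathcal B_k$ changes by at most $14$. The final sums over $Q\cap(\mathcal A_k\setminus\mathcal B_k)$ and $Q\cap(\mathcal B_k\setminus\mathcal A_k)$ are therefore $O(\log n)$. The sum over a node of height $h$ stays zero while the node is constrained, and then changes by at most $\eta=16(h+1)^2$ in total.

Now halve $P_*$ recursively to depth $\log q$, and number the final parts from left to right. If every halving has discrepancy at most $\eta'$ on a set $X$, then by induction a part of depth $i$ contains $2^{-i}|X|$ elements of $X$, up to an error of $\eta'$. This proves the first claim.

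For the second, let $h=h(C)$. The set $Q_1\cup\dots\cup Q_j$ is a disjoint union of at most one part of each depth $0,\dots,h$, and possibly of some final parts lying inside one further part of depth $h$. Each of the former contributes an error of at most $\eta$. The latter contribute at most $1+\eta$ together, because $|C|\le2^h$. The total is at most $(h+2)\eta+1\le33w(C)$. ∎

### 3.3 From a colouring to flags

For $0\le j\le q$, let $z^j_p=b_p$ if $p\in Q_1\cup\dots\cup Q_j$, and $z^j_p=a_p$ otherwise. Sorting the basis by $z^j$, with ties broken arbitrarily, defines a flag $H^j$. In particular $H^0=F$ and $H^q=G$. Put
$$S^j_k=\{p:z^j_p\le k\},\qquad x^j_k=\big(1-\tfrac jq\big)\mathbf 1_{\mathcal A_k}+\tfrac jq\mathbf 1_{\mathcal B_k}\in\mathbb R^P.$$
Each $\langle S^j_k\rangle$ is a member of the flag $H^j$. For $x\in\mathbb R^P$, write $x(C)=\sum_{p\in C}x_p$. A set $\tilde S\subset P$ is a *rounding* of $x$ if $\lfloor x(C)\rfloor\le|\tilde S\cap C|\le\lceil x(C)\rceil$ for every node and every singleton $C$.

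Let $\mathcal G$ be the set of linear maps whose matrix in the basis $(v_p)$ has the form
$$g=\Delta+\sum_CX_CY_C^T.$$
Here $\Delta$ is diagonal, $C$ runs over the nodes, and $X_C,Y_C$ have $34w(C)$ columns and zero rows outside $C$. This set contains the identity and is parametrized by polynomials of degree two.

**Lemma 5.**

1. $d(H^{j-1},H^j)\le r/q+O(\log n)$ for $1\le j\le q$.
2. Every invertible $g\in\mathcal G$ satisfies $d(F,gF)=O(D)$ and $d(G,gG)=O(D)$.
3. For every rounding $\tilde S$ of $x^j_k$, some $g\in\mathcal G$, not necessarily invertible, satisfies $\dim(\langle\tilde S\rangle\cap gH^j_k)\ge|\tilde S|-O(D)$.

*Proof.* (1) The size of $S^{j-1}_k$ grows by at most two when $k$ grows by one. Given $i$, choose $k$ with $|S_k^{j-1}|\in\{i-1,i\}$. Let $\alpha$ and $\beta$ be the sizes of $S_k^{j-1}\setminus S_k^j$ and $S_k^j\setminus S_k^{j-1}$, which are the two sets of Lemma 4(1). Passing through $\langle S^{j-1}_k\rangle$ and $\langle S^j_k\rangle$ gives
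$$\rho(H^{j-1}_i,H^j_i)\le1+(\alpha+\beta)+(1+|\alpha-\beta|)=2+2\max(\alpha,\beta).$$

(2) The codimension of $F_k\cap gF_k$ in $F_k$ is the rank of the block of $g$ with columns in $\mathcal A_k$ and rows outside $\mathcal A_k$. Only nodes split at $k$ contribute to this block, so Lemma 3 applies. The same holds for $G$.

(3) Write $S=S_k^j$ and $x=x^j_k$. On the pivots that are not live at $k$, the vectors $\mathbf 1_S$, $x$ and $\mathbf 1_{\tilde S}$ coincide.

An unsplit node containing a live pivot lies inside $\mathcal A_k\setminus\mathcal B_k$ or inside $\mathcal B_k\setminus\mathcal A_k$. For such a node $C$, Lemma 4(2) gives
$$\big||S\cap C|-x(C)\big|\le33w(C),\qquad\big||S\cap C|-|\tilde S\cap C|\big|\le34w(C).\tag{4}$$
Let $\mathcal M$ be the set of topmost such nodes. They partition the live pivots. Each is an active root or a child of an active node, so their total weight is $O(D)$. Since $x(P)=k$, we get $\big||S|-k\big|=O(D)$, and hence $\rho(\langle S\rangle,H^j_k)=O(D)$.

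Below each node of $\mathcal M$, match elements of $S$ with elements of $\tilde S$ from the leaves upward, forming as many pairs as possible inside each node. By (4), at most $34w(C)$ elements remain unmatched after node $C$. At most one pair is formed at a leaf. Any other new pair uses an unmatched element of each child. So at most $34w(C)$ pairs are formed at $C$.

Let $X_CY_C^T$ send $v_p$ to $v_{p'}$ for each pair $(p,p')\in S\times\tilde S$ formed at $C$, and send the other basis vectors to zero. Let $\Delta$ be one on the pivots that are not live and zero on the others. Then $g\langle S\rangle$ contains $v_{p'}$ for all but $O(D)$ elements $p'$ of $\tilde S$. Replacing $\langle S\rangle$ by $H^j_k$ loses $O(D)$ further dimensions. ∎

## 4 A multiplicative generator

### 4.1 The factorization

The two flags of a pair are balanced independently. They are linked by the following consequence of Edmonds' polyhedral theory of matroids [15, Chapters 40–41]. A family of sets is *laminar* if any two of its members are nested or disjoint.

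**Lemma 6.** Let $x$ be a convex combination of indicator vectors of bases of a matroid, and let $\mathcal L$ be a laminar family containing all singletons. Then some basis $B$ satisfies $\lfloor x(C)\rfloor\le|B\cap C|\le\lceil x(C)\rceil$ for all $C\in\mathcal L$.

*Proof.* The base polytope is defined by $y\ge0$ and $y(X)\le\operatorname{rank}X$ for all $X$, with equality for the ground set. Its intersection with the stated bounds contains $x$, so it has a vertex $y$. The sets $X$ whose rank inequality is tight at $y$ are closed under union and intersection. Their indicator vectors are therefore spanned by those of a chain.

Thus $y$ is determined by equations with integer right-hand sides, indexed by a chain and a laminar family. The incidence matrix of a union of two laminar families is totally unimodular, so $y$ is integral. ∎

**Theorem 1.** Let $K$ be large, let $1\le s\le n$, and let $A\in K^{n\times n}$ be invertible of order at most $s$. Then:

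1. $A$ is a product of $s+O(E)$ elementary matrices;
2. $A$ is a product of $r_L(A)+r_U(A)+O(E)$ triangular elementary matrices, all of which can be taken lower triangular if $A$ is.

*Proof.* If $\log n>s$, then $E=s$. Lemma 1 gives a walk from $(I,I')$ to $(AI,AI')$ of length at most $s$, or of length $r_L+r_U$ if the flags move one at a time. Its defect is $O(s)$, and Lemma 2 and (3) conclude.

Now assume $\log n\le s$, so that $E=D$. Let $q$ be the power of two with $\sqrt{s/\log n}\le q<2\sqrt{s/\log n}$. Apply Section 3 to $(F,G)=(I,AI)$ and, with primed notation, to $(F',G')=(I',AI')$.

Fix $j$ and $k$. The vectors $v_p$ and $v'_{p'}$ define a matroid of rank $n$ on $P\sqcup P'$. Since $F_k\oplus F'_{n-k}=G_k\oplus G'_{n-k}=K^n$, both $\mathcal A_k\sqcup\mathcal A'_{n-k}$ and $\mathcal B_k\sqcup\mathcal B'_{n-k}$ are bases. The vector $(x^j_k,x'^j_{n-k})$ is a convex combination of their indicator vectors. By Lemma 6, there are roundings $\tilde S$ of $x^j_k$ and $\tilde S'$ of $x'^j_{n-k}$ with $\langle\tilde S\rangle\oplus\langle\tilde S'\rangle=K^n$. Lemma 5(3) then gives $g\in\mathcal G$ and $g'\in\mathcal G'$ such that
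$$\dim\big(gH^j_k+g'H'^j_{n-k}\big)\ge n-O(D).\tag{5}$$

Inequality (5) is certified by a minor, which is a nonzero polynomial of degree at most $2n$ in the parameters of $g$ and $g'$. There are $O(n^2)$ pairs $(j,k)$, and $\det g$ and $\det g'$ are also nonzero polynomials. Since $K$ is large, one invertible pair $(g,g')$ satisfies (5) for all $j,k$. Hence $\delta(gH^j,g'H'^j)=O(D)$ for every $j$.

Use Lemma 1 to join consecutive pairs of the list
$$(F,F'),\ (gH^0,g'H'^0),\ (gH^1,g'H'^1),\ \dots,\ (gH^q,g'H'^q),\ (G,G').$$
By Lemma 5, the first and last legs have length $O(D)$, and each of the other $q$ legs has length at most $s/q+O(\log n)$. The total length is at most $s+O(D+q\log n)=s+O(D)$. Every leg has length $O(D)$ and starts at a pair of defect $O(D)$, so the defect is $O(D)$ throughout. Lemma 2 and (3) prove the first claim.

For the second, move one flag at a time within each leg. The middle legs then have length at most $(r_L+r_U)/q+O(\log n)$, and the rest of the argument is unchanged. If $A$ is lower triangular, then $G'=F'$, the primed forest is empty and $g'F'=F'$. The second flag then never moves. ∎

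### 4.2 Applying a vector

**Corollary 1.** Under the assumptions of Theorem 1, the matrix $A$ has a representation by $2n(r_L+r_U+O(E))$ field elements and $O(ns)$ bits. From it, a vector $x$ can be overwritten by $Ax$ or by $A^{-1}x$, using $2n(r_L+r_U+O(E))$ multiplications or divisions and $O(1)$ additional field elements of memory.

*Proof.* Diagonal scalings preserve orders. By Theorem 1(2), we may therefore write $A$ as a diagonal matrix times $r_L+r_U+O(E)$ unit triangular elementary factors.

The classical generator [6] expresses a lower triangular factor, acting as $x\mapsto y$, by a scalar recurrence
$$y_k=x_k+c_k\xi_{k-1},\qquad \xi_k=\alpha_k\xi_{k-1}+b_kx_k.$$
Rescaling the $\xi_k$ makes every $\alpha_k$ equal to $0$ or $1$. The recurrence runs in place, with $2n$ multiplications. The inverse uses the same coefficients, through $x_k=y_k-c_k\xi_{k-1}$. Upper triangular factors are symmetric. ∎

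When $\log n=o(s)$ and $A$ has order $s$, this size has the same leading term $2n(r_L+r_U)$ as the Bruhat generator, and the same data also serve for $A^{-1}$.

## 5 A matching lower bound

The field is now arbitrary.

**Theorem 2.** For $s$ large enough and $n\ge s^5$, some invertible $n\times n$ matrix of order at most $s$ requires $s+\Omega(E)$ elementary factors. Some unit lower triangular $n\times n$ matrix of order at most $s$ requires $s+\Omega(E)$ lower triangular elementary factors.

A short factorization yields two invariant families of subspaces that are almost complementary. We will build a matrix for which any two such families must overlap substantially.

### 5.1 Matrices defined by programs

A *program* is a list of steps $(\alpha_k,b_k,c_k)$, $1\le k\le\nu$, with $\alpha_k\in K^{s\times s}$ and $b_k,c_k\in K^s$. Put $\beta_k=\alpha_k-b_kc_k^T$. The program defines a unit lower triangular matrix $L$, acting as $y=Lx$, through
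$$\xi_0=0,\qquad y_k=x_k+c_k^T\xi_{k-1},\qquad\xi_k=\alpha_k\xi_{k-1}+b_kx_k=\beta_k\xi_{k-1}+b_ky_k.\tag{6}$$
Since $y_{>k}$ depends on $x_{\le k}$ only through $\xi_k$, the order of $L$ is at most $s$. So is the order of the matrix
$$A=\begin{bmatrix}\mathrm{Id}_s&0&\mathrm{Id}_s\\0&L&0\\0&0&\mathrm{Id}_s\end{bmatrix}$$
of dimension $n=\nu+2s$.

We use three instructions. Let $\Pi$ be a $0/1$ matrix with at most one $1$ in each row and column. It is a product of at most $2s$ transpositions and projections killing one coordinate, each of which differs from $\mathrm{Id}$ by rank one.

- **Direct$(\Pi)$** consists of at most $2s$ steps with $\beta_k=\mathrm{Id}$, whose $\alpha_k$ compose to $\Pi$.
- **Inverse$(\Pi)$** consists of at most $2s$ steps with $\alpha_k=\mathrm{Id}$, whose $\beta_k$ compose to $\Pi$.
- **Test** consists of the steps $(\mathrm{Id},e_i,0)$ for $i=1,\dots,s$, followed by the steps $(\mathrm{Id},0,e_i)$ for $i=1,\dots,s$. The index $k$ of the last step of the first half is *marked*.

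The next lemma is an approximate, time-varying form of the factorization principle of [1].

**Lemma 7.** Suppose that $A$ is a product of $m$ elementary matrices. Put $\mu=\lceil m/2\rceil$ and $\varepsilon=2\mu-s$. There are subspaces $M_k,N_k\subset K^s$ with $\alpha_kM_{k-1}\subset M_k$ and $\beta_kN_{k-1}\subset N_k$ such that, at every marked $k$,
$$s-\mu\le\dim M_k,\ \dim N_k\le\mu,\qquad\dim(M_k\cap N_k)\le2\varepsilon.$$

*Proof.* Let $B$ be the product of the first $\mu$ factors. Set $(F,F')=(I,I')$, $(H,H')=(BI,BI')$ and $(G,G')=(AI,AI')$. By (2) and the triangle inequality, $H$ is within distance $\mu$ of $F$ and of $G$. The same holds for the primed flags.

Write vectors as $(y^-,y,y^+)$, following the blocks of $A$, and put $x=L^{-1}y$. Let $\sigma_k$ send such a vector to the state $\xi_k$ of (6), which depends only on $y_{\le k}$. We have
$$F_{s+k}=\{y^+=0,\ y_{>k}=0\},\qquad G_{s+k}=\{y^+=0,\ x_{>k}=0\}.$$
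Define $M_k=\sigma_k(G_{s+k}\cap H_{s+k})$ and $N_k=\sigma_k(F_{s+k}\cap H_{s+k})$. The two expressions for $\xi_k$ in (6) give the inclusions.

Fix a marked $k$ and drop the indices. Unprimed spaces have dimension $s+k$, and primed spaces have dimension $n-s-k$. The first half of the Test shows that $\sigma$ maps both $F$ and $G$ onto $K^s$.

Both restrictions of $\sigma$ have kernel $O=F\cap G$. Indeed, if $\xi_k=0$, then $x_{>k}=0$ is equivalent to $y_{>k}=0$. Conversely, if both vanish, the second half of the Test forces $\xi_k=0$. Hence $O$ has codimension $s$ in $F$.

The space $O'=F'\cap G'=\{y^-=y^+=0,\ y_{\le k}=0\}$ has codimension $s$ in $F'$. Any vector of $\ker\sigma$ with $y^+=0$ lies in $O\oplus O'$, as is seen by separating $y_{>k}$ from the rest.

The spaces $F\cap H$ and $G\cap H$ have codimension at most $\mu$ in $H$, and intersect in $O\cap H$. Therefore
$$\dim M=\dim(G\cap H)-\dim(O\cap H)\in[s-\mu,\mu],$$
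and likewise for $N$. It also follows that $O\cap H$ has codimension at most $\varepsilon$ in $O$. In the same way, $O'\cap H'$ has codimension at most $\varepsilon$ in $O'$.

Finally, $U=(F\cap H)+(G\cap H)$ has dimension $\dim(O\cap H)+\dim M+\dim N$, and $\sigma(U)=M+N$. So $U\cap\ker\sigma$ has dimension $\dim(O\cap H)+\dim(M\cap N)$. This space lies in $O\oplus O'$. It also lies in $H$, so it meets $O'\cap H'$ trivially. Hence
$$\dim(O\cap H)+\dim(M\cap N)+\dim(O'\cap H')\le\dim O+\dim O',$$
which gives $\dim(M\cap N)\le2\varepsilon$. ∎

### 5.2 Shift registers

Suppose that positive integers $R,\kappa$ satisfy
$$5R\kappa^2\le s\le6R\kappa^2,\qquad s-5R\kappa^2\text{ is even}.\tag{7}$$
Divide the coordinates of $K^s$ into registers. For each $1\le i\le R$ and each odd $\ell$ with $4\kappa<\ell<6\kappa$, there is one *main* register of length $\ell$ and period $u=6^i$. These use $5R\kappa^2$ coordinates. The remaining coordinates form *padding* registers of length $2$ and period $1$.

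The positions in a register are numbered $0,\dots,\ell-1$. The matrix $\Pi_t$ advances by one position each register whose period divides $t$, dropping its last entry and inserting a zero. It fixes the other registers.

Let $Z$ be the set of middle positions of the main registers, and put $z=|Z|=R\kappa$. Let $W$ be spanned by the positions at least $\ell/2$ in all registers, so that $\dim W=(s-z)/2$. This choice is modelled on the weight filtration of a nilpotent operator. Put $T=6^{R+1}\kappa s$, and write $\operatorname{avg}$ for the average over $0\le t<T$.

The next lemma says that an invariant family has, on average, half of its dimension in $W$, up to a deficit that is compensated by coordinate vectors in the middle positions.

**Lemma 8.** Let $M^0,\dots,M^{T-1}$ be subspaces with $\Pi_tM^{t-1}\subset M^t$. There are sets $J_t\subset Z$, with $e_i\in M^t+W$ for all $i\in J_t$, such that
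$$\operatorname{avg}\Big(\dim(M^t\cap W)+\tfrac12|J_t|\Big)\ge\tfrac12\operatorname{avg}\dim M^t-1,\qquad\operatorname{avg}|J_t|\le\frac{\operatorname{avg}\dim M^t+1}{4\kappa}.$$

*Proof.* Extend the family by $M^t=\Pi_tM^{t-1}$ for $t\ge T$. Every register empties within $6^{R+1}\kappa$ steps, so $\sum_{t\ge T}\dim M^t\le T$.

By the interval decomposition of a sequence of linear maps [8], there are *chains* $(v_t)_{t_0\le t<t_1}$ with $v_t=\Pi_tv_{t-1}$ and $\Pi_{t_1}v_{t_1-1}=0$, whose vectors at time $t$ form a basis of $M^t$.

Follow each entry of a register as it moves, and call it a *token*. A token $p$ occupies its register during $[p^-,p^+)$, where $p^-$ is a multiple of the period $u$, possibly negative, and $p^+=p^-+\ell u$. It enters $W$ at time $p^\circ=p^-+\lceil\ell/2\rceil u$. Thus $p^\circ=(p^-+p^++u)/2$ in a main register, and $p^\circ=(p^-+p^+)/2$ in a padding register. A main token is in the middle position during $[p^\circ-u,p^\circ)$.

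Fix a chain. Its first vector is a combination of tokens, all satisfying $p^-\le t_0<p^+\le t_1$. The vector $v_t$ is the same combination of those tokens that are still present. There are two cases.

*Case 1: every token of the chain has $p^\circ\le(t_0+t_1)/2$.* Then $v_t\in W$ for at least $(t_1-t_0)/2$ values of $t$.

*Case 2: some token $p$ has $p^\circ>(t_0+t_1)/2$.* It is then a main token, with parameters $\ell,u$, and $(t_0-p^-)+(t_1-p^+)<u$. In particular,
$$t_0<p^-+u,\qquad t_1<p^++u,\qquad t_1-t_0>4\kappa u.$$
We claim that every other token $p'$ of the chain satisfies $p'^\circ\le p^\circ-u$. Note that $p^\circ-u\ge p^-+2\kappa u$.

- If $p'$ has period $u$, then $p'^-\le p^-$ and $p'^+\le p^+$, since all four are multiples of $u$. One inequality is strict, because registers of equal period have distinct lengths. So $p'^\circ<p^\circ$, and both are multiples of $u$.
- If $p'$ has a smaller period, its lifetime is at most $\kappa u$. So $p'^\circ\le t_0+\kappa u<p^-+2\kappa u$.
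- If $p'$ has a larger period, which is at least $6u$, then $p'^\circ\le p'^+-12\kappa u<p^++u-12\kappa u<p^-$.

This proves the claim. At the $u$ times in $[p^\circ-u,p^\circ)$, all of which lie in $[t_0,t_1)$, the vector $v_t$ is therefore a nonzero multiple of a middle coordinate vector modulo $W$. Call these times *central*. After them, $v_t\in W$ for $t_1-p^\circ\ge(t_1-t_0-u)/2$ values of $t$.

In both cases, the number of times with $v_t\in W$, plus half the number of central times, is at least $(t_1-t_0)/2$. The number of central times is at most $(t_1-t_0)/(4\kappa)$.

At time $t$, suppose that $y_t$ chains lie in $W$ and $y'_t$ chains are central. Let $J_t$ be the set of middle coordinates given by the latter. The span of these $y_t+y'_t$ independent vectors has dimension $|J_t|\le y'_t$ modulo $W$. Hence
$$\dim(M^t\cap W)+\tfrac12|J_t|\ge y_t+y'_t-\tfrac12|J_t|\ge y_t+\tfrac12y'_t.$$
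Summing over all $t\ge0$ gives
$$\sum_t\Big(\dim(M^t\cap W)+\tfrac12|J_t|\Big)\ge\tfrac12\sum_t\dim M^t,\qquad\sum_t|J_t|\le\frac1{4\kappa}\sum_t\dim M^t.$$
Each summand on the left of the first inequality is at most $\dim M^t$. Discarding the times $t\ge T$ and dividing by $T$ proves the lemma. ∎

### 5.3 The construction

Let $\tau$ permute the $z$ coordinates of $Z$ cyclically and fix all the others. Consider the following program.

> **for** $t=0,\dots,T-1$
>
> &emsp;**for** $t'=0,\dots,T-1$
>
> &emsp;&emsp;**repeat** $z$ times: Test; Inverse$(\tau)$
>
> &emsp;&emsp;Inverse$(\Pi_{t'+1})$
>
> &emsp;Direct$(\Pi_{t+1})$

It has at most $8szT^2$ steps. Appending steps $(\mathrm{Id},0,0)$ lengthens it at will.

**Lemma 9.** Under (7), if the matrix $A$ of this program is a product of $m$ elementary matrices, then $m\ge s+z/320-3$.

*Proof.* Apply Lemma 7. Let $M^t$ be the space $M_k$ at the first marked index of iteration $t$. Let $N^{t,t'}$ be the space $N_k$ at the first marked index of iteration $(t,t')$. Since $\tau^z=\mathrm{Id}$, Lemma 8 applies to $(M^t)_t$ and, for each $t$, to $(N^{t,t'})_{t'}$. It gives sets $J_t$ and $J'_{t,t'}$.

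Fix $t,t'$ and drop these indices. At the successive tests of this iteration, numbered $r=0,\dots,z-1$, we have $M_k\supset M$ and $N_k\supset\tau^rN$. Hence $\dim(M\cap\tau^rN)\le2\varepsilon$.

Let $U$ be spanned by $W$ and the $e_i$ with $i\in J\cap\tau^rJ'$. Both $M\cap U$ and $\tau^rN\cap U$ map onto $U/W$, and $\tau$ fixes $W$ pointwise. Counting dimensions in $U$ gives
$$2\varepsilon\ge\dim(M\cap W)+\dim(N\cap W)-\frac{s-z}2+|J\cap\tau^rJ'|.$$
The average of the last term over $r$ is $|J||J'|/z$. Therefore
$$2\varepsilon\ge\Big(\dim(M\cap W)+\frac{|J|}2\Big)+\Big(\dim(N\cap W)+\frac{|J'|}2\Big)-\frac s2+\frac{(z-|J|)(z-|J'|)}{2z}.\tag{8}$$

We show that $\varepsilon\ge z/320-2$, for which we may assume $\varepsilon+2\le z$. Then $\mu+1=(s+\varepsilon+2)/2\le\frac72R\kappa^2$. By Lemmas 7 and 8, the averages of $|J|$ and $|J'|$ are at most $7z/8$, and each bracket in (8) has average at least $(s-\mu)/2-1$. Averaging (8) first over $t'$ and then over $t$ yields
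$$2\varepsilon\ge\frac s2-\mu-2+\frac z{128}=-\frac\varepsilon2-2+\frac z{128}.$$
So $\varepsilon\ge z/320-2$, and $m\ge2\mu-1=s+\varepsilon-1$. ∎

*Proof of Theorem 2.* Set
$$R_0=\min\Big(\Big\lfloor\frac s5\Big\rfloor,\Big\lfloor\frac{\log n}{100}\Big\rfloor\Big),\qquad\kappa=\Big\lceil\sqrt{\frac s{5R_0}}\Big\rceil,\qquad R=\Big\lfloor\frac s{5\kappa^2}\Big\rfloor.$$
For $s$ large and $n\ge s^5$, we have $R_0\ge24$. Since $\kappa^2\le4s/(5R_0)$, it follows that $R\ge6$ and $R_0/5\le R\le R_0$. Thus (7) holds, after decreasing $s$ by one if the parity requires it. Moreover $z=R\kappa=\Omega(\sqrt{sR_0})=\Omega(E)$.

The dimension required is at most
$$8szT^2+2s=O(36^Rs^{9/2})=O(n^{0.96}),$$
which is less than $n$ for $s$ large. Pad the program so that $A$ has dimension $n$. Lemma 9 proves the first statement.

For the second, pad the program so that $L$ has dimension $n$. Suppose that $L=L_1\cdots L_m$ with lower triangular elementary factors, and add identity factors if needed so that $m\ge s$. Form the matrices $\operatorname{Diag}(\mathrm{Id}_s,L_i,\mathrm{Id}_s)$, and for $i\le s$ add a one in position $(i,s+n+i)$ of the $i$-th. These $m$ matrices are elementary and their product is $A$, so Lemma 9 applies again. ∎

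Theorems 1 and 2 together prove (1).

## 6 Perspectives

The field size enters Theorem 1 only through the choice of non-roots of polynomials, whereas Theorem 2 holds over every field. We do not know whether (1) holds over a fixed finite field. Singular matrices, and the sharp excess for $n<s^5$, are also left open.

We have not optimized the constants, nor the cost of finding the factors. A natural next question is whether the generator of Corollary 1 can be computed in $O(n^2s^{\omega-2})$ field operations, as the Bruhat generator can [12]. Here $\omega$ is a feasible exponent for matrix multiplication. The rank profile matrices on which the construction rests are computed by Gaussian elimination [9].
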